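\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calB}{\mathcal B}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\calF}{\mathcal F}
\newcommand{\lsub}{\lambda_{\mathrm{SUB}}}
\newcommand{\lslb}{\lambda_{\mathrm{SLB}}}
\newcommand{\sUB}{s^{\mathrm{UB}}}
\newcommand{\sLB}{s^{\mathrm{LB}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tA}{\widetilde A}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
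\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Square-root gap dependence of subspace acceleration for\\
analytic parameter-dependent Hermitian eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many sampled eigenvectors are needed to approximate the smallest
eigenvalue of a Hermitian matrix $A(\mu)$ uniformly on a compact subset of
$\R^P$. We assume that $A(\mu)$ has a normalized affine linear decomposition
with analytic coefficients, and that its $(k+1)$st eigenvalue stays at least
$\gamma$ above the smallest one. For $P=k=1$, the analysis of Sirkovi\'c and
Kressner gives exponential convergence at a rate that can be as small as
$O(\gamma)$. We show that adaptive sampling replaces $\gamma$ by
$\sqrt\gamma$. For all $P$ and $k$, an upper bound with error $\eps$ is
obtained from $O(k\gamma^{-P/2}\log^P(2+\gamma/\eps))$ eigenvectors, one per
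sample, with a constant independent of the matrix size. For small $\gamma$ and
$\eps\le c\gamma/k^3$, this number is optimal in the worst case among all
subspaces. For fixed $k$, a greedy variant of the subspace-accelerated
Successive Constraint Method, with $k$ basis vectors per sample, computes
rigorous lower and upper bounds at distance $\eps$ from
$O(\gamma^{-P/2}\log^P(1/\eps))$ samples. For $P=k=1$ and one eigenvector per
sample, we also prove that samples fixed in advance, such as Chebyshev nodes,
cannot guarantee a rate better than $O(\gamma\log(1/\gamma))$.
\end{abstract}

\smallskip\noindent
\textbf{Keywords.} parameter-dependent eigenvalue problem, subspace
acceleration, Successive Constraint Method, spectral gap, Macbeath region

\section{Introduction}

Consider Hermitian matrices
\begin{equation}\label{eq:affine}
 A(\mu)=\theta_1(\mu)A_1+\dots+\theta_Q(\mu)A_Q\in\C^{N\times N},\qquad \mu\in D,
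\end{equation}
where $D\subset\R^P$ is compact, the $A_q$ are Hermitian and the $\theta_q$ are
real-valued. We denote the eigenvalues by
$\lambda^{(1)}(\mu)\le\dots\le\lambda^{(N)}(\mu)$ and wish to approximate
$\lambda(\mu):=\lambda^{(1)}(\mu)$ on all of $D$, while solving large
eigenproblems at only a few samples $\mu_1,\dots,\mu_J$. The task arises, for
instance, when coercivity constants are estimated in reduced basis methods. The
set $D$ may be a continuum or a finite training set. We work under two
assumptions.

\begin{assume}[Analyticity]\label{as:analytic}
The functions $\theta_q$ are holomorphic in a neighbourhood of
$\Omega=\{z\in\C^P:\dist(z,\conv D)\le3\}$, are real at the real points of
$\Omega$, and satisfy $\sum_q|\theta_q(z)|\,\|A_q\|_2\le1$ for $z\in\Omega$.
\end{assume}

Whenever the $\theta_q$ are real analytic near $\conv D$, this can be arranged
by dilating $\mu$ and scaling $A$. We fix $b$ with $\|\mu\|_2\le b$ on $D$. The
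letters $C,c$ denote positive constants that depend only on $P$ and $b$.

\begin{assume}[Gap]\label{as:gap}
For some $1\le k<N$ and $\gamma>0$, it holds that
$\lambda^{(k+1)}(\mu)-\lambda^{(1)}(\mu)\ge\gamma$ for all $\mu\in D$.
\end{assume}

For $k=1$, the smallest eigenvalue is simple. For $k>1$, eigenvalues may cross,
and we do not require that $\lambda^{(k+1)}$ be separated from $\lambda^{(k)}$.

The Successive Constraint Method (SCM)~\cite{HRSP} bounds $\lambda(\mu)$ by
linear programming. Sirkovi\'c and Kressner~\cite{SK} accelerated it by
projecting $A(\mu)$ onto the span of the sampled eigenvectors. Their a priori
result~\cite[Theorem~3.7]{SK} concerns $D=[-1,1]$, a simple smallest eigenvalue
and $J$ Chebyshev nodes. It states that the errors of the upper and lower bounds
are $O(R^{-2J})$ for every $R<R_0$, where $R_0$ is the parameter of a Bernstein
ellipse in which the eigenvector is analytic. This number can be as small as
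$1+O(\gamma)$, as the branch points $\pm\mathrm i\gamma/2$ of
$\big[\begin{smallmatrix}\mu&\gamma/2\\ \gamma/2&-\mu\end{smallmatrix}\big]$
show. In terms of the gap, the estimate therefore calls for about
$\gamma^{-1}\log(1/\eps)$ samples to reach an error $\eps$.

Later work has widened the scope of the analysis. Manucci, Mengi and
Guglielmi~\cite{MMG} prove uniform convergence of greedy sampling over a
continuum of parameters, and Manucci, Stamm and Zeng~\cite{MSZ} certify spectral
gaps and multiplicities. Hrobat and Nakatsukasa~\cite{HN} obtain exponential
convergence for more general node distributions, again in terms of a Bernstein
ellipse. For several parameters, analyticity of eigenvectors was exploited
in~\cite{AS}. For isolated eigenvalue clusters, local approximation of high
order is established in~\cite{DML,SZ}, and Srivastava~\cite{Sri} bounds
Kolmogorov widths using a radius of holomorphy proportional to the gap. Such a
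radius leads to dimensions of order $\gamma^{-P}\log^P(1/\eps)$. A hint that
less may suffice comes from adiabatic quantum computation: along a linear
pencil, the path of a gapped ground state has length
$O(\gamma^{-1/2})$~\cite{CXS}; see also~\cite{HC}. A length bound does not give
exponential convergence, however, and we are not aware of an exponential
estimate with this dependence on the gap.

In this paper, we determine the worst-case dependence on $\gamma$. Under
Assumptions~\ref{as:analytic} and~\ref{as:gap}, the results are as follows.
\begin{enumerate}
\item If each sample is placed where the error of the upper bound still exceeds
$\eps$, and contributes one eigenvector, then there can be at most
\begin{equation}\label{eq:main}
 C\,k\,\gamma^{-P/2}\log^P(2+\gamma/\eps)
\end{equation}
samples (Theorem~\ref{thm:upper}).
\item For $\eps\le1/2$, a computable greedy rule with $k$ basis vectors per
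sample brings the lower and upper bounds within $\eps$ of each other using at
most $Ck\gamma^{-P/2}(\sqrt k+\log(1/\eps))^P$ samples
(Theorem~\ref{thm:certified}). For $P=k=1$, this is convergence like
$\exp(-c\sqrt\gamma\,J)$.
\item For $\gamma\le c$ and $\eps\le c\gamma/k^3$, there is a family that is
linear in $\mu$ and for which every subspace with error at most $\eps$ has
dimension at least a constant times~\eqref{eq:main}
(Theorem~\ref{thm:optimal}).
\item For $P=k=1$, $\gamma\le c$ and one eigenvector per sample, no set of nodes
fixed in advance guarantees an error below
$\frac{c\gamma}{\log(1/\gamma)}\exp(-C\gamma\log(1/\gamma)J)$
(Theorem~\ref{thm:fixed}). The gain thus cannot be had with Chebyshev nodes.
\end{enumerate}

The source of the gain is that $\lambda$ is concave up to a quadratic term. On a
symmetric region where $\lambda$ is within $O(\gamma)$ of an affine function,
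the variation of $A(\mu)$ is small relative to the shifted matrix, even if it is
much larger than $\gamma$ in norm. Only $O(\gamma^{-P/2})$ such regions are
needed to cover $D$. They are a version of Macbeath regions, and the count is a
version of a known packing bound from polytope approximation~\cite{AFM}.

Section~\ref{sec:scm} describes the bounds and the sampling strategy.
Sections~\ref{sec:upper} and~\ref{sec:lower} analyse the upper and the lower
bounds, respectively. Section~\ref{sec:limits} contains the examples that
establish the third and fourth results.

\section{Subspace-accelerated SCM}\label{sec:scm}

Fix $1\le\ell<N$. At each sample $\mu_i$, $i=1,\dots,J$, we compute orthonormal
eigenvectors $v_i^{(1)},\dots,v_i^{(\ell+1)}$ for the $\ell+1$ smallest
eigenvalues, and we set
\[
 \calV=\spn\{v_i^{(j)}:i\le J,\ j\le\ell\}.
\]
The dependence of $\calV$ and of all bounds on the samples is suppressed in the
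notation. As in SCM, let $\theta=[\theta_1,\dots,\theta_Q]^T$,
\[
 R(u)=[u^*A_1u,\dots,u^*A_Qu]^T\quad(\|u\|_2=1),\qquad
 \calB=\prod_{q=1}^Q[\lambda_{\min}(A_q),\lambda_{\max}(A_q)].
\]
Then $R(u)\in\calB$ and $u^*A(\mu)u=\theta(\mu)^TR(u)$.

\subsection{SCM for means of eigenvalues}

For $m=1,\dots,\ell+1$, let $s_m(\mu)=\frac1m\sum_{j\le m}\lambda^{(j)}(\mu)$.
By Ky Fan's principle, $s_m(\mu)$ is the minimum of $\theta(\mu)^Ty$ over all
$y=\frac1m\sum_{j\le m}R(u_j)$ with orthonormal $u_1,\dots,u_m$. We can
therefore apply SCM to $s_m$. With $y_{i,m}=\frac1m\sum_{j\le m}R(v_i^{(j)})$,
define
\begin{align*}
 \sUB_m(\mu)&=\min_{i\le J}\theta(\mu)^Ty_{i,m},\\
 \sLB_m(\mu)&=\min\{\theta(\mu)^Ty:\ y\in\calB,\ \theta(\mu_i)^Ty\ge s_m(\mu_i),\ i\le J\}.
\end{align*}
These satisfy $\sLB_m\le s_m\le\sUB_m$, with equality at the samples. The case
$m=1$ gives the bounds of~\cite{HRSP}.

\subsection{Subspace upper and lower bounds}

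For a subspace $\calW$, let $\lambda_\calW(\mu)$ be the minimum of $u^*A(\mu)u$
over unit vectors $u\in\calW$. The subspace upper bound is
$\lsub=\lambda_\calV\le\sUB_1$.

For $1\le r\le\ell$, let $U\in\C^{N\times r}$ contain orthonormal Ritz vectors
for the $r$ smallest Ritz values of $A(\mu)$ in $\calV$, and let $[U,U_\perp]$
be unitary. Let $L_i\preceq A(\mu_i)$ be obtained from $A(\mu_i)$ by lowering
all eigenvalues above $\lambda^{(\ell+1)}(\mu_i)$ to that value. Put
$\rho_r=\|U_\perp^*A(\mu)U\|_2$ and
\begin{equation}\label{eq:eta}
 \eta_r=\min\{\theta(\mu)^Ty:\ y\in\calB,\
 \theta(\mu_i)^Ty\ge\lambda_{\min}(U_\perp^*L_iU_\perp),\ i\le J\}.
\end{equation}
The right-hand sides of the constraints come from $\ell\times\ell$
eigenproblems~\cite[Lemma~3.2]{SK}. Since $R(w)$ is feasible for every unit
vector $w$ orthogonal to $U$, we have
$\eta_r\le\lambda_{\min}(U_\perp^*A(\mu)U_\perp)$. Splitting a vector along $U$
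and $U_\perp$ then shows that
\begin{equation}\label{eq:slb}
 \lslb(\mu):=\max\left\{\sLB_1(\mu),\ \max_{1\le r\le\ell}\lambda_{\min}
 \begin{bmatrix}\lsub(\mu)&-\rho_r\\-\rho_r&\eta_r\end{bmatrix}\right\}\le\lambda(\mu).
\end{equation}
The smallest eigenvalue of the $2\times2$ matrix is the quadratic residual bound
used in~\cite{SK}. There, only $Q$ of the constraints in~\eqref{eq:eta} are
retained. We follow~\cite{MMG} and keep all of them, which can only improve the
bound. Our results on $\lslb$ refer to this version.

The following lemma connects $\eta_r$ with the means of eigenvalues.

\begin{lemma}\label{lem:kyfan}
For $1\le r\le\ell$, it holds that
$\eta_r+\tr U^*A(\mu)U\ge(r+1)\sLB_{r+1}(\mu)$.
\end{lemma}
\begin{proof}
Let $y$ be a minimizer in~\eqref{eq:eta}, let $u_1,\dots,u_r$ be the columns of
$U$, and set $y'=(y+\sum_jR(u_j))/(r+1)\in\calB$. For every $i$,
\[
 (r+1)\theta(\mu_i)^Ty'\ge\lambda_{\min}(U_\perp^*L_iU_\perp)+\tr U^*L_iU
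 \ge(r+1)s_{r+1}(\mu_i).
\]
The last step is Ky Fan's principle for $L_i$, whose $r+1$ smallest eigenvalues
are those of $A(\mu_i)$. Hence $y'$ is feasible for $\sLB_{r+1}$, and
$\theta(\mu)^Ty'\ge\sLB_{r+1}(\mu)$ is the assertion.
\end{proof}

\subsection{Sampling strategy}

Algorithm~\ref{alg} adds two samples per iteration. The sample $\mu''$ reduces
the distance between the subspace bounds, as in~\cite{SK,MMG}; we measure this
distance in absolute terms. The sample $\mu'$ improves the SCM bounds for the
means, which by Lemma~\ref{lem:kyfan} helps to verify the gap. Its selection
involves only linear programs with $Q$ variables.

\begin{algorithm}[ht]
\caption{Subspace SCM with sampling for eigenvalue means}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Decomposition~\eqref{eq:affine}, set $D$, integer $\ell$, tolerance $\eps$.
\ENSURE Bounds with $\lsub-\lslb\le\eps$ on $D$.
\STATE compute $\calB$ and take any point of $D$ as the first sample
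\WHILE{$\sup_D(\lsub-\lslb)>\eps$}
\STATE let $\mu'$ maximize $\max_{m\le\ell+1}(\sUB_m-\sLB_m)$ over $D$\label{step:a}
\STATE let $\mu''\in D$ be any point with $\lsub(\mu'')-\lslb(\mu'')>\eps$\label{step:b}
\STATE add $\mu'$ and $\mu''$ to the samples and update all bounds
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{A priori convergence of the upper bounds}\label{sec:upper}

Throughout this section, Assumptions~\ref{as:analytic} and~\ref{as:gap} hold. In
particular $\gamma\le2$. We set
\[
 \delta=\gamma/32\le1/16,\qquad D_t=\{x\in\R^P:\dist(x,\conv D)\le t\}.
\]

\subsection{Covering the parameter domain}\label{sec:cover}

For $y\in\calB$, we have $|\theta(z)^Ty|\le1$ on $\Omega$. By Cauchy's estimates,
the first and second derivatives of $\theta^Ty$ along real unit directions are
bounded on $D_2$ by $1$ and $2$, respectively. Therefore
\begin{equation}\label{eq:gy}
 g_y(x):=\|x\|_2^2-\theta(x)^Ty\quad\text{is convex on $D_2$, with }
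 \|\nabla g_y\|_2\le2b+5.
\end{equation}
On $D_2$, the function $\|x\|_2^2-\lambda(x)$ is the maximum of $g_{R(u)}(x)$
over unit vectors $u$. The supremum of the tangent planes of these $g_{R(u)}$ at
points of $D_2$ extends it to a convex function on $\R^P$ with Lipschitz
constant $2b+5$. Adding $\|x\|_2^2$ to this extension gives a convex function
$G:\R^P\to\R$ with
\[
 G(x)=2\|x\|_2^2-\lambda(x),\qquad x\in D_2.
\]
For each $x$, fix a subgradient $p_x$ of $G$ and define
\[
 \psi_x(h)=G(x+h)-G(x)-p_x^Th\ge0,\qquad
 M(x)=\{h\in\R^P:\psi_x(h)+\psi_x(-h)\le\delta\}.
\]
The set $M(x)$ is a convex body, symmetric about $0$. Because $G-\|\cdot\|_2^2$
is convex,
\begin{equation}\label{eq:small}
 2\|h\|_2^2\le\delta\qquad\text{for }h\in M(x).
\end{equation}

\begin{lemma}\label{lem:cover}
The set $D$ is covered by at most $C\delta^{-P/2}$ \emph{cells}
$x+\frac1{32}M(x)$ with $x\in D$.
\end{lemma}
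\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\subsection{Approximation on a cell}

Fix $x\in D$ and introduce the shifted matrices
\[
 \tA(h)=A(x+h)-(a(h)-2\delta)I,\qquad a(h)=\lambda(x)+(4x-p_x)^Th,
\]
as well as $H=\tA(0)\succeq2\delta I$. For $h\in M(x)$, the definition of
$\psi_x$ gives $\lambda(x+h)-a(h)=2\|h\|_2^2-\psi_x(h)$, and both terms on the
right lie in $[0,\delta]$. Consequently,
\begin{equation}\label{eq:bottom}
 \delta\le\lambda_{\min}(\tA(h))\le3\delta,\qquad h\in M(x).
\end{equation}
Positivity at both $h$ and $-h$ yields a relative bound, of the kind used in the
perturbation theory of quadratic forms~\cite{Kato}.

\begin{lemma}\label{lem:relative}
For $h\in M(x)$ and $\zeta\in\C$ with $|\zeta|\le1$, it holds that
\[
 \|H^{-1/2}(\tA(\zeta h)-H)H^{-1/2}\|_2\le2|\zeta|.
\]
\end{lemma}
\begin{proof}
Write $\tA(\zeta h)=H+\zeta W+E(\zeta)$, where $W$ is Hermitian and $E$ collects
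the Taylor terms of order at least two. As $\|A(z)\|_2\le1$ on $\Omega$, Cauchy's
estimates and~\eqref{eq:small} give
\[
 \|E(\zeta)\|_2\le\sum_{j\ge2}|\zeta|^j\|h\|_2^j\le2|\zeta|^2\|h\|_2^2\le\delta|\zeta|^2.
\]
By~\eqref{eq:bottom}, $H\pm W=\tA(\pm h)-E(\pm1)\succeq0$, so that
$\|H^{-1/2}WH^{-1/2}\|_2\le1$. Since $H\succeq2\delta I$, the norm in question
is at most $|\zeta|+|\zeta|^2/2$.
\end{proof}

We call $v$ a \emph{low eigenvector} at $\mu$ if it is a unit eigenvector of
$A(\mu)$ with eigenvalue at most $\lambda(\mu)+\delta$. Let
$\|w\|_H^2=w^*Hw/\delta$, and let $\dist_H$ be the corresponding distance.
Eigenvectors need not depend continuously on $\mu$. We therefore approximate
them by inverse iteration, which depends analytically on $\mu$.

\begin{lemma}\label{lem:local}
For every $n\ge1$, there is a subspace $\calW_n$ of dimension at most $kn^P$
such that every low eigenvector $v$ at any point of $x+\frac1{32}M(x)$ satisfies
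\[
 \|v\|_H\le3,\qquad\dist_H(v,\calW_n)\le26\cdot2^{-n}.
\]
\end{lemma}
\begin{proof}
Let the point be $x+h$ and abbreviate $\tA=\tA(h)$. Lemma~\ref{lem:relative},
applied to $32h$, implies
\begin{equation}\label{eq:equiv}
 \tfrac12H\preceq\tA\preceq2H.
\end{equation}
By~\eqref{eq:bottom}, $\tA v=\nu v$ with $0<\nu\le4\delta$. Hence
$\|v\|_H^2\le8$.

Let $\calX$ be spanned by the eigenvectors of $A(x)$ with eigenvalues below
$\lambda(x)+\gamma$, so that $\dim\calX\le k$. Let $\calF$ be spanned by the
eigenvectors of $\tA$ with eigenvalues at most $8\delta$. Denote the orthogonal
projectors by $\Pi_\calX$ and $\Pi_\calF$. For $w\in\calF$,
\[
 32\delta\,\|(I-\Pi_\calX)w\|_2^2\le w^*Hw\le2w^*\tA w\le16\delta\|w\|_2^2.
\]
Thus $\Pi_\calF\Pi_\calX$, as an operator on $\calF$, is Hermitian with
eigenvalues at least $1/2$. Since $v\in\calF$, there is $w\in\calF$ with
$\|w\|_2\le2$ and $\Pi_\calF\Pi_\calX w=v$. The vector $u=\Pi_\calX w\in\calX$
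then satisfies $u-v\perp\calF$ and, as $\Pi_\calX$ commutes with $H$,
$\|u\|_H\le\|w\|_H\le8$. On $\calF^\perp$, the matrix $\nu\tA^{-1}$ contracts the
$\tA$-norm by at least a factor $2$. Moreover, the $\tA$-norm of $u-v$ is at most
that of $u$. Changing norms twice by~\eqref{eq:equiv}, we obtain
\begin{equation}\label{eq:inverse}
 \|(\nu\tA^{-1})^nu-v\|_H\le2\cdot2^{-n}\|u\|_H\le16\cdot2^{-n}.
\end{equation}

Now expand $\Phi(z)=(\delta\tA(z)^{-1})^n=\sum_{j\ge0}\Phi_j(z)$ near $z=0$ into
homogeneous matrix polynomials of degree $j$. Let $\calW_n$ be the sum of the
images of $\calX$ under the coefficients of $\Phi_0,\dots,\Phi_{n-1}$. This space
does not depend on $h$ or $v$, and $\dim\calW_n\le kn^P$. For $h_0=32h$ and
$|\zeta|\le1/4$, Lemma~\ref{lem:relative} gives
$\tA(\zeta h_0)=H^{1/2}(I+K)H^{1/2}$ with $\|K\|_2\le1/2$. The operator norm of
$\delta\tA(\zeta h_0)^{-1}$ induced by $\|\cdot\|_H$ is then
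$\|(I+K)^{-1}\delta H^{-1}\|_2\le1$. So $\zeta\mapsto\Phi(\zeta h_0)$ is
holomorphic and bounded by $1$ on this disc. Cauchy's estimates give
$\|\Phi_j(h)\|_H\le8^{-j}$. Therefore
\[
 \dist_H\big((\nu/\delta)^n\Phi(h)u,\calW_n\big)
 \le4^n\cdot8\sum_{j\ge n}8^{-j}\le10\cdot2^{-n}.
\]
Since $(\nu/\delta)^n\Phi(h)=(\nu\tA^{-1})^n$, the claim follows
with~\eqref{eq:inverse}.
\end{proof}

\subsection{Counting the samples}

To obtain a statement that does not refer to cells, we use the norm
\[
 \|w\|_\mu^2=\|w\|_2^2+\delta^{-1}w^*(A(\mu)-\lambda(\mu)I)w
\]
and its distance $\dist_\mu$. For $\mu=x+h$ in the cell around $x$, the
inequalities~\eqref{eq:bottom} and~\eqref{eq:equiv} give
$\|w\|_\mu^2\le w^*\tA(h)w/\delta\le2\|w\|_H^2$. The determinant argument in the
next proof is due to DeVore, Petrova and Wojtaszczyk~\cite{DPW}.

\begin{lemma}\label{lem:count}
Let $0<\tau\le1/2$. For $j=1,\dots,J$, let $w_j$ be a low eigenvector at
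$\mu_j\in D$ with $\dist_{\mu_j}(w_j,\spn\{w_1,\dots,w_{j-1}\})>\tau$. Then
$J\le Ck\gamma^{-P/2}\log^P(1/\tau)$.
\end{lemma}
\begin{proof}
Let $n$ be the least integer with $2^n>312/\tau^2$, and let $d=kn^P$. By
Lemma~\ref{lem:cover}, it suffices to show that each cell contains $\mu_j$ for
fewer than $2d$ indices $j$. Otherwise, arrange $2d$ of the corresponding vectors
$\delta^{-1/2}H^{1/2}w_j$, in their original order, as the columns of a matrix.
Each column has Euclidean distance greater than $\tau/\sqrt2$ from the span of
the preceding ones. By the QR decomposition, the singular values
$\sigma_1\ge\dots\ge\sigma_{2d}$ satisfy $\prod_i\sigma_i^2>(\tau^2/2)^{2d}$.
Lemma~\ref{lem:local} and the Eckart--Young theorem give
\[
 \sum_{i\le d}\sigma_i^2\le2d\cdot3^2,\qquad
 \sum_{i>d}\sigma_i^2\le2d\,(26\cdot2^{-n})^2.
\]
The inequality of arithmetic and geometric means, applied to each sum, yields
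$\prod_i\sigma_i^2\le(156\cdot2^{-n})^{2d}$. This contradicts the choice of $n$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:analytic} and~\ref{as:gap} hold, and let $\eps>0$. For
$j=1,\dots,J$, let $v_j$ be any unit eigenvector for the smallest eigenvalue at
$\mu_j\in D$, and set $\calV_j=\spn\{v_1,\dots,v_j\}$. If
$\lambda_{\calV_{j-1}}(\mu_j)-\lambda(\mu_j)>\eps$ for $j=2,\dots,J$, then
\[
 J\le C\,k\,\gamma^{-P/2}\log^P(2+\gamma/\eps).
\]
In particular, some subspace $\calW$ spanned by at most this many sampled
eigenvectors satisfies $0\le\lambda_\calW-\lambda\le\eps$ on $D$.
\end{theorem}
\begin{proof}
Set $\tau=\min\{1/2,\sqrt{\eps/\gamma}\}$. Suppose that $v_j+e\in\calV_{j-1}$
with $\|e\|_{\mu_j}\le\tau$. Then $\|v_j+e\|_2\ge1/2$ and
\[
 (v_j+e)^*(A(\mu_j)-\lambda(\mu_j)I)(v_j+e)
 =e^*(A(\mu_j)-\lambda(\mu_j)I)e\le\delta\tau^2.
\]
Hence $\lambda_{\calV_{j-1}}(\mu_j)-\lambda(\mu_j)\le4\delta\tau^2\le\eps$, which
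is excluded. So Lemma~\ref{lem:count} applies and gives the bound on $J$. A
sequence of maximal length yields the subspace $\calW$.
\end{proof}

\section{A priori convergence of the lower bounds}\label{sec:lower}

The sampling condition in Theorem~\ref{thm:upper} involves the unknown
eigenvalue. We now turn to Algorithm~\ref{alg}, which uses computable quantities
only.

\subsection{Convergence of the means}

Line~\ref{step:a} is a sandwich algorithm for convex functions. Rates of the
following form are known for such algorithms in one variable~\cite{Rote} and for
adaptive approximation of convex bodies~\cite{LBK}. We give a direct proof for
arbitrary compact $D$, based on Minty's map~\cite{Minty}.

\begin{lemma}\label{lem:sandwich}
Let Assumption~\ref{as:analytic} hold and let $0<\omega\le1$. The maximum in
line~\ref{step:a} exceeds $\omega$ in at most $C\ell\,\omega^{-P/2}$ iterations.
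\end{lemma}
\begin{proof}
Fix $m\le\ell+1$. Consider the iterations in which the maximum exceeds $\omega$
and is attained for this $m$, and let $x_1,x_2,\dots$ be the selected points. Put
$g=\|\cdot\|_2^2-s_m$. With the bounds available when $x_j$ is selected, put
\[
 f_j=\|\cdot\|_2^2-\sUB_m,\qquad F_j=\|\cdot\|_2^2-\sLB_m.
\]
Then $f_j\le g\le F_j$, and $x_j$ maximizes $F_j-f_j$ on $D$, with a value
$\Delta_j>\omega$. For $i<j$, we have $f_i\le f_j$ and $F_j(x_i)=g(x_i)$.

We define two affine functions, using~\eqref{eq:gy}. Let $\alpha_j$ be the
tangent plane at $x_j$ of $g_y$, where $y$ is the vector $y_{\cdot,m}$ of the
sample $x_j$. Let $\beta_j+\Delta_j$ be the tangent plane at $x_j$ of $g_y$,
where $y$ attains $\sLB_m(x_j)$ at the time of selection. On $D$ and for $i<j$,
\[
 \alpha_j(x_j)=g(x_j),\quad\alpha_j\le g,\quad\alpha_i\le f_j,\qquad
 \beta_j(x_j)=f_j(x_j),\quad\beta_j\le F_j-\Delta_j\le f_j.
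\]
Call $j$ of the first type if $g(x_j)-f_j(x_j)\ge\omega/2$, and of the second
type otherwise. If $i<j$ are both of the first type, then
\[
 (\alpha_j-\alpha_i)(x_j)\ge g(x_j)-f_j(x_j)\ge\omega/2,\qquad
 (\alpha_j-\alpha_i)(x_i)\le0.
\]
If both are of the second type, then
\[
 (\beta_j-\beta_i)(x_j)\ge f_j(x_j)-f_i(x_j)\ge0,\qquad
 (\beta_j-\beta_i)(x_i)\le g(x_i)-\omega-f_i(x_i)\le-\omega/2.
\]
Let $q_j$ be the gradient of $\alpha_j$ or $\beta_j$, according to the type. In
both cases $(q_j-q_i)^T(x_j-x_i)\ge\omega/2$, and hence
$\|(x_j+q_j)-(x_i+q_i)\|_2^2\ge2\omega$. The points $x_j+q_j$ lie in a ball of
radius $3b+5$, so each type occurs at most $C\omega^{-P/2}$ times. Summing over
$m$ finishes the proof.
\end{proof}

\subsection{Accuracy of the lower bound at a point}

The next lemma shows that the means need to be known only to an accuracy
comparable to $\gamma/\ell$, however small the tolerance is.

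\begin{lemma}\label{lem:certificate}
Let Assumption~\ref{as:analytic} hold, and let Assumption~\ref{as:gap} hold with
$k=\ell$. Let $\mu\in D$ and $0<\tau\le1/(6\ell)$, and let
$v^{(1)},\dots,v^{(\ell)}$ be orthonormal eigenvectors for the $\ell$ smallest
eigenvalues of $A(\mu)$. Suppose that
\begin{equation}\label{eq:means}
 s_m(\mu)-\sLB_m(\mu)\le\frac{\delta}{4(\ell+1)},\qquad m=1,\dots,\ell+1,
\end{equation}
and that $\dist_\mu(v^{(j)},\calV)\le\tau$ whenever $v^{(j)}$ is low. Then
$\lsub(\mu)-\lslb(\mu)\le6\ell\tau$.
\end{lemma}
\begin{proof}
We omit the argument $\mu$. The interval $(\lambda+\delta/2,\lambda+\delta)$
contains at most $\ell-1$ eigenvalues. It therefore has an open subinterval of
length $\delta/(2\ell)$ that contains none. Let $r$ be the number of eigenvalues
to the left of this subinterval. Then $1\le r\le\ell$ and
\[
 \lambda^{(r)}\le\lambda+\delta,\qquad\lambda^{(r+1)}\ge\lambda+\delta/2,\qquad
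 \lambda^{(r+1)}-\lambda^{(r)}\ge\delta/(2\ell).
\]
Let $U$ be as in~\eqref{eq:eta} for this $r$, and set
$\xi=\tr U^*AU-\sum_{j\le r}\lambda^{(j)}$.

We first bound $\xi$. Let $Y=[v^{(1)},\dots,v^{(r)}]$, $\Pi=YY^*$ and
$\widehat A=A-\lambda I\succeq0$. There is a matrix $E$ whose columns have
$\mu$-norm at most $\tau$ such that the columns of $Y+E$ lie in $\calV$. As
$\|E\|_2\le\sqrt r\,\tau\le1/2$, there is $S$ with $\|S\|_2\le2$ such that
$Z=(Y+E)S$ has orthonormal columns. Ky Fan's principle in $\calV$ gives
\[
 \tr U^*\widehat AU\le\tr Z^*\widehat AZ
 =\tr Z^*\widehat A\Pi Z+\|\widehat A^{1/2}(I-\Pi)ES\|_F^2
 \le\tr\widehat A\Pi+4r\delta\tau^2.
\]
Thus $\xi\le4\ell\delta\tau^2\le\delta/9$.

Next we bound $\rho_r$. Complete the $v^{(j)}$ to an orthonormal eigenbasis and
let $t_j=\|U^*v^{(j)}\|_2^2\le1$. Since
$\sum_{j\le r}(1-t_j)=\sum_{j>r}t_j=\|(I-\Pi)U\|_F^2$, we have
\[
 \xi=\sum_{j>r}\lambda^{(j)}t_j-\sum_{j\le r}\lambda^{(j)}(1-t_j)
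 \ge(\lambda^{(r+1)}-\lambda^{(r)})\|(I-\Pi)U\|_F^2.
\]
The projectors $UU^*$ and $\Pi$ have equal rank, so
$\|UU^*-\Pi\|_2=\|(I-\Pi)U\|_2\le3\ell\tau$. As $A$ commutes with $\Pi$ and
$\|A\|_2\le1$, it follows that
\[
 \rho_r\le\|AUU^*-UU^*A\|_2\le2\|UU^*-\Pi\|_2\le6\ell\tau.
\]

Finally, Lemma~\ref{lem:kyfan} and~\eqref{eq:means} give
\[
 \eta_r\ge\lambda^{(r+1)}-\delta/4-\xi\ge\lambda+\delta/4-\xi\ge\lambda+\xi\ge\lsub,
\]
where the last step holds because the $j$th Ritz value is at least
$\lambda^{(j)}$ for each $j$. Hence~\eqref{eq:slb} yields $\lslb\ge\lsub-\rho_r$.
\end{proof}

\subsection{Number of samples}

\begin{theorem}\label{thm:certified}
Let Assumption~\ref{as:analytic} hold and let $0<\eps\le1/2$.
Algorithm~\ref{alg} terminates with $J\le C\ell\eps^{-P/2}$ samples. If
Assumption~\ref{as:gap} holds with $k=\ell$, then also
\begin{equation}\label{eq:certified}
 J\le C\,\ell\,\gamma^{-P/2}\big(\sqrt\ell+\log(1/\eps)\big)^P.
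\end{equation}
If, under both assumptions, the samples $\mu'$ are left out, then the algorithm
terminates with
\begin{equation}\label{eq:plain}
 J\le C(\ell/\gamma)^P+C\,\ell\,\gamma^{-P/2}\log^P(\ell/\eps).
\end{equation}
\end{theorem}
\begin{proof}
Since $\lsub-\lslb\le\sUB_1-\sLB_1$, the maximum in line~\ref{step:a} exceeds
$\eps$ in every iteration. Lemma~\ref{lem:sandwich} gives the first claim.

Set $\omega=\delta/(4(\ell+1))$ and $\tau=\eps/(6\ell)$. Consider the iterations
in which~\eqref{eq:means} holds at $\mu''$. By Lemma~\ref{lem:certificate}, one
of the $\ell$ eigenvectors added for $\mu''$ is low and has $\mu''$-distance
greater than $\tau$ from the current $\calV$. This subspace contains all vectors
singled out in this way before. By Lemma~\ref{lem:count}, there are at most
$C\ell\gamma^{-P/2}\log^P(6\ell/\eps)$ such iterations.

In each remaining iteration, the maximum in line~\ref{step:a} exceeds $\omega$.
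By Lemma~\ref{lem:sandwich}, this happens at most $C\ell(\ell/\gamma)^{P/2}$
times. Adding the two counts proves~\eqref{eq:certified}.

Without the samples $\mu'$, the first count is unchanged. For the second, note
that $s_m$ and $\sLB_m$ are minima of functions $\theta^Ty$ with $y\in\calB$, and
are therefore $1$-Lipschitz on $\conv D$. They agree at the samples. Hence a
point violating~\eqref{eq:means} has distance greater than $\omega/2$ from all
earlier samples. This can happen at most $C\omega^{-P}$ times, which
proves~\eqref{eq:plain}.
\end{proof}

The role of $\mu'$ is thus to shorten the initial phase in our estimate. For
comparison with~\cite[Theorem~3.7]{SK}, we restate~\eqref{eq:certified} as a
convergence rate.

\begin{corollary}
Let Assumptions~\ref{as:analytic} and~\ref{as:gap} hold with $k=\ell=1$. Run
Algorithm~\ref{alg} without a stopping test, choosing $\mu''$ such that
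$\lsub-\lslb$ is there at least half of its supremum. Then, for every $J\ge1$,
there is a stage with at most $J$ samples at which
\[
 \max\{\lsub(\mu)-\lambda(\mu),\ \lambda(\mu)-\lslb(\mu)\}
 \le C\exp\big(-c\sqrt\gamma\,J^{1/P}\big)\qquad\text{for all }\mu\in D.
\]
\end{corollary}
\begin{proof}
Choose $\eps$ such that the right-hand side of~\eqref{eq:certified} equals $J$.
As long as $\sup_D(\lsub-\lslb)>2\eps$, the choice of $\mu''$ is admissible in
line~\ref{step:b}. If $\eps\le1/2$, the supremum must therefore be at most
$2\eps$ at some stage with at most $J$ samples. If $\eps>1/2$, we use that it
never exceeds $2$.
\end{proof}

\begin{remark}
For a particular family, $R_0$ can be much larger than $\gamma$ suggests, and the
estimate in~\cite{SK} is then the better one. The proof of
Theorem~\ref{thm:certified} bounds the number of added samples for any nonempty
initial sample set. One may thus start from Chebyshev nodes and retain the
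estimate of~\cite{SK} for the upper bound.
\end{remark}

\section{Worst-case examples}\label{sec:limits}

We will use the following elementary fact. If $v$ is a unit eigenvector for
$\lambda(\mu)$, then every nonzero subspace $\calW$ satisfies
\begin{equation}\label{eq:ritzlower}
 \lambda_\calW(\mu)-\lambda(\mu)\ge
 \big(\lambda^{(2)}(\mu)-\lambda(\mu)\big)\dist(v,\calW)^2,
\end{equation}
with the Euclidean distance. Indeed, $1-|v^*u|^2\ge\dist(v,\calW)^2$ for unit
vectors $u\in\calW$.

\subsection{Weighted cycles and paths}

Consider a cycle or a path with weights $c_l>0$ on the edges $(l,l+1)$. Let
$d_l=c_{l-1}+c_l$, where absent edges have weight zero, and let
$t_l=c_l/\sqrt{d_ld_{l+1}}$. Define Hermitian matrices $X,Y$ by
\[
 T(\varphi)=-\sum_lt_l\big(e^{\mathrm i\varphi}e_{l+1}e_l^*
 +e^{-\mathrm i\varphi}e_le_{l+1}^*\big)=\cos\varphi\,X+\sin\varphi\,Y,
\]
where the $e_l$ are the coordinate vectors. For $w=\sum_l\sqrt{d_l}f_le_l$,
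expanding the square gives
\begin{equation}\label{eq:form}
 w^*(I+T(\varphi))w=\sum_lc_l|f_{l+1}-e^{\mathrm i\varphi}f_l|^2.
\end{equation}
Thus $T(\varphi)\succeq-I$. As $T(\varphi+\pi)=-T(\varphi)$, we get
$\|X\|_2,\|Y\|_2\le1$. Call $\varphi$ \emph{admissible} if the graph is a path,
or if it is a cycle of length $N$ and $\varphi\in\frac{2\pi}N\Z$. For admissible
$\varphi$, the matrix $\diag(e^{\mathrm il\varphi})$ transforms $T(0)$ into
$T(\varphi)$, and
\[
 v(\varphi)=\Big(\sum_ld_l\Big)^{-1/2}\sum_l\sqrt{d_l}\,e^{\mathrm il\varphi}e_l
\]
is a unit eigenvector for the smallest eigenvalue $-1$.

\begin{lemma}\label{lem:graphs}
Let $0<\kappa\le1$.
\begin{enumerate}
\item[(i)] Let $m\ge8/\kappa$ be even, and take the cycle of length $N=km$ with
$c_l=e^{-2\kappa\dist(l,m\Z)}$. Then
$\lambda^{(k+1)}(T(\varphi))-\lambda^{(1)}(T(\varphi))\ge\kappa^2/4$ for all
$\varphi$. For admissible $\varphi$, the two smallest eigenvalues differ by at
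least $8e^{-\kappa m}/N^2$, and all entries of $v(\varphi)$ have squared modulus
at least $e^{-\kappa m}/N$.
\item[(ii)] Let $n\ge2$, and take the path with $c_l=e^{-2\kappa|l|}$ for
$|l|\le n$. Then the two smallest eigenvalues of $T(\varphi)$ differ by at least
$\kappa^2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t=1/(2\cosh\kappa)$ and note that $1-2t\ge\kappa^2/3$. We have $t_l=t$
whenever $c_{l-1},c_l,c_{l+1}$ are in geometric progression with ratio
$e^{\pm2\kappa}$.

(i) The exceptions are the $k$ edges with $l\in m\Z$, where $t_l>t$, and the $k$
edges with $l\in m/2+m\Z$, where $t_l<t$. Lowering the former to $t$ gives a
matrix with absolute row sums at most $2t$. The matrix $T(\varphi)$ differs from
it by a sum of $k$ Hermitian matrices with one negative eigenvalue each. Hence
$\lambda^{(k+1)}(T(\varphi))\ge-2t\ge-1+\kappa^2/3$. There is an admissible
$\varphi'$ with $|\varphi-\varphi'|\le\pi/N\le\pi\kappa/8$.
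By~\eqref{eq:form},
\[
 \lambda^{(1)}(T(\varphi))\le v(\varphi')^*T(\varphi)v(\varphi')
 =-\cos(\varphi-\varphi')\le-1+\kappa^2/12,
\]
which proves the first assertion.

For the others, we may take $\varphi=0$, and we use
$e^{-\kappa m}\le c_l\le1$. This immediately bounds the entries of $v(0)$. Let
$w\perp v(0)$, that is, $\sum_ld_lf_l=0$, and let $f_\circ$ be the arithmetic
mean of the $f_l$. Then
$\|w\|_2^2\le\sum_ld_l|f_l-f_\circ|^2\le2\sum_l|f_l-f_\circ|^2$. The smallest
nonzero Laplacian eigenvalue of the unweighted cycle is
$4\sin^2(\pi/N)\ge16/N^2$. So~\eqref{eq:form} is at least
$8e^{-\kappa m}N^{-2}\|w\|_2^2$.

(ii) The exceptions are the edge $l=0$, where $t_0>t$, and the two end edges,
where $t_l=(1+e^{2\kappa})^{-1/2}\le\sqrt2\,t$. The adjacency matrix of a path
with weights $t$ inside and $\sqrt2\,t$ on the end edges has the positive
eigenvector $(1/\sqrt2,1,\dots,1,1/\sqrt2)$, with eigenvalue $2t$. By the
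Perron--Frobenius theorem, lowering $t_0$ to $t$ turns $T(\varphi)$ into a matrix
of norm at most $2t$. As in~(i), $\lambda^{(2)}(T(\varphi))\ge-1+\kappa^2/3$.
\end{proof}

\subsection{Arbitrary subspaces}

\begin{theorem}\label{thm:optimal}
For every $P$ there is $c>0$ with the following property. Let $k\ge1$,
$0<\gamma\le c$ and $0<\eps\le c\gamma/k^2$. Then there is a family
$A(\mu)=A_0+\sum_{p=1}^P\mu^{(p)}A_p$ on $D=[-1,1]^P$ that satisfies
Assumptions~\ref{as:analytic} and~\ref{as:gap}, such that every subspace $\calW$
with $\lambda_\calW-\lambda\le\eps$ on $D$ has
\[
 \dim\calW\ge c\,k\,\gamma^{-P/2}\log^P\!\big(\gamma/(k^2\eps)\big).
\]
\end{theorem}
\begin{proof}
Set $\kappa=\sqrt{20P\gamma}$ and $\Lambda=\log(\gamma/(k^2\eps))$. For small $c$,
we have $\kappa\le1$ and $\Lambda\ge16(P+2)$. Let $m$ be the largest multiple of
$8$ with $\kappa m\le\Lambda/(P+2)$. Then
$\sigma:=\kappa m\ge\Lambda/(2(P+2))\ge8$.

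Take $P$ cycles as in Lemma~\ref{lem:graphs}(i), of lengths $N_1=km$ and
$N_2=\dots=N_P=m$, and mark the associated objects with the index $p$. Define the
Kronecker sum
\[
 A(\mu)=\frac1{5P}\sum_{p=1}^PI\otimes\dots\otimes(X_p+\mu^{(p)}Y_p)\otimes\dots\otimes I,
\]
of size $N=km^P$. Assumption~\ref{as:analytic} holds because $|z^{(p)}|\le4$ on
$\Omega$. With $\varphi_p=\arctan\mu^{(p)}$, we have
$X_p+\mu^{(p)}Y_p=T_p(\varphi_p)/\cos\varphi_p$. The eigenvalues of a Kronecker
sum are the sums of eigenvalues of its terms. By Lemma~\ref{lem:graphs}(i), at
most $k$ of them lie below $\lambda(\mu)+\kappa^2/(20P)=\lambda(\mu)+\gamma$. This
is Assumption~\ref{as:gap}.

Let $\Xi$ be the set of the $N$ tuples $\varphi$ of admissible angles modulo
$2\pi$, and put $v(\varphi)=\bigotimes_pv_p(\varphi_p)$. If $\varphi\in\Xi$ and
all $|\varphi_p|\le\pi/4$, then $v(\varphi)$ is an eigenvector for $\lambda(\mu)$
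at the point $\mu=(\tan\varphi_p)_p\in D$. There,
\[
 \lambda^{(2)}(\mu)-\lambda(\mu)\ge\frac{8e^{-\sigma}}{5Pk^2m^2}
 =\frac{32\gamma e^{-\sigma}}{k^2\sigma^2}\ge\frac{32\gamma e^{-2\sigma}}{k^2}=:\gamma_0.
\]
By~\eqref{eq:ritzlower}, $\dist(v(\varphi),\calW)^2\le\eps/\gamma_0$ for these
$\varphi$. Shifting the $\varphi_p$ by multiples of $\pi/2$ acts on $v(\varphi)$
through $4^P$ diagonal unitary matrices. Let $\calW'$ be the sum of the images of
$\calW$ under these matrices. Then $\dim\calW'\le4^P\dim\calW$, and
$\dist(v(\varphi),\calW')^2\le\eps/\gamma_0$ for all $\varphi\in\Xi$.

By discrete Fourier orthogonality, the mean of $v(\varphi)v(\varphi)^*$ over
$\Xi$ is diagonal. Its diagonal entries are at least $e^{-P\sigma}/N$. The mean
of $\dist(v(\varphi),\calW')^2$ is therefore at least
$(1-\dim\calW'/N)e^{-P\sigma}$. If $\dim\calW'\le N/2$, we obtain
\[
 \eps\ge\tfrac12\gamma_0e^{-P\sigma}=16\gamma k^{-2}e^{-(P+2)\sigma}
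 \ge16\gamma k^{-2}e^{-\Lambda}=16\eps,
\]
which is impossible. Hence $\dim\calW\ge km^P/(2\cdot4^P)$, and
$m\ge\Lambda/(2(P+2)\kappa)$ gives the claim.
\end{proof}

For $\eps\le c\gamma/k^3$, we have
$\log(\gamma/(k^2\eps))\ge\frac13\log(\gamma/\eps)$. In this range,
Theorems~\ref{thm:upper} and~\ref{thm:optimal} match up to a factor depending
only on $P$. Since $\dim\calV\le\ell J$, the bound~\eqref{eq:certified} is
likewise optimal in the worst case for fixed $\ell$, small $\gamma$ and
$\eps\le\gamma^2$.

\subsection{Samples fixed in advance}

\begin{theorem}\label{thm:fixed}
There are absolute constants $C,c>0$ with the following property. Let
$0<\gamma\le c$, and let $\mu_1,\dots,\mu_J\in D=[-1,1]$ be any distinct nodes.
Then there is a pencil $A(\mu)=A_0+\mu A_1$ that satisfies
Assumptions~\ref{as:analytic} and~\ref{as:gap} with $k=1$, such that the upper
bound for these nodes and $\ell=1$ obeys
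\[
 \max_{\mu\in D}\big(\lsub(\mu)-\lambda(\mu)\big)\ge
 \frac{\gamma}{16\log(1/\gamma)}\exp\big(-C\gamma\log(1/\gamma)\,J\big).
\]
\end{theorem}
\begin{proof}
Set $\kappa=1/\log(1/\gamma)$ and $a=18\gamma/\kappa^2$. Both are at most $1$ for
small $c$. With the path of Lemma~\ref{lem:graphs}(ii) and a point $\mu_0\in D$
still to be chosen, let
\[
 A(\mu)=\tfrac16\big(aX+(\mu-\mu_0)Y\big)
 =\tfrac16\sqrt{a^2+(\mu-\mu_0)^2}\;T(\varphi),\qquad
 \varphi=\arctan\frac{\mu-\mu_0}a.
\]
Assumption~\ref{as:analytic} holds, and the gap is at least
$a\kappa^2/18=\gamma$. If $\varphi_i$ is the angle belonging to $\mu_i$, then
$\calV=\spn\{v(\varphi_1),\dots,v(\varphi_J)\}$. By~\eqref{eq:ritzlower}, the
error at $\mu_0$ is at least $\gamma\dist(v(0),\calV)^2$.

We bound this distance with a Blaschke product. The function
\[
 B(z)=\prod_{j\in\Z}\tanh^2\frac{\pi(z-2\pi j)}{4\kappa}
\]
is even, $2\pi$-periodic and holomorphic for $|\operatorname{Im}z|<2\kappa$. It
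vanishes at $0$ and satisfies $|B|\le1$ for $|\operatorname{Im}z|\le\kappa$. On
the real axis, $\Gamma=-\log B\ge0$ satisfies
\[
 \int_{-\pi}^\pi\Gamma=-\int_\R\log\tanh^2\frac{\pi x}{4\kappa}\,dx=C\kappa,\qquad
 \Gamma(\varphi)\le Ce^{-1/\kappa}\quad\text{for }\tfrac\pi4\le|\varphi|\le\tfrac\pi2.
\]
The second bound follows from $-\log\tanh^2x\le Ce^{-2x}$ for $x\ge\pi^2/16$.
Where $|\varphi_i|\le\pi/4$, we have $|d\mu_0/d\varphi_i|\le2a$. The mean of
$\Gamma(\varphi_i)$ over $\mu_0\in[-1,1]$ is therefore at most
$C(a\kappa+e^{-1/\kappa})\le C\gamma\log(1/\gamma)$. Hence we can choose $\mu_0$
such that $F(z)=\prod_iB(z-\varphi_i)$ satisfies
\[
 F(0)\ge\exp\big(-C\gamma\log(1/\gamma)J\big).
\]
Write $F(z)=\sum_lF_le^{\mathrm ilz}$. Parseval's identity on the lines
$\operatorname{Im}z=\pm\kappa$ gives $\sum_l|F_l|^2e^{2\kappa|l|}\le2$.

As the length parameter $n$ of the path tends to infinity, $v(\varphi)$
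converges in $\ell^2(\Z)$ to a vector $v_\infty(\varphi)$ with entries
$\nu_le^{\mathrm il\varphi}$, where $\nu_l>0$ and
$\nu_l^2\ge e^{-2\kappa|l|}/(2\coth\kappa)$. The vector $w$ with entries
$\overline{F_l}/\nu_l$ satisfies $\|w\|_2^2\le4\coth\kappa\le8/\kappa$ and
$w^*v_\infty(\varphi)=F(\varphi)$. It is orthogonal to every
$v_\infty(\varphi_i)$, so that
\[
 \dist\big(v_\infty(0),\spn_i\{v_\infty(\varphi_i)\}\big)^2\ge\kappa F(0)^2/8.
\]
The $v_\infty(\varphi_i)$ are linearly independent by Vandermonde's determinant.
The distance for finite $n$ thus converges to this one, and
$\dist(v(0),\calV)^2\ge\kappa F(0)^2/16$ for sufficiently large $n$.
\end{proof}

For $\eps=\gamma^2$, for example, nodes fixed in advance must number at least
$c/\gamma$ in the worst case, whereas Algorithm~\ref{alg} needs at most
$C\gamma^{-1/2}\log(1/\gamma)$ samples.

\section{Conclusions}

For analytic affine families with a gap $\gamma$ between the first and the
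$(k+1)$st eigenvalue, the worst-case dimension of a subspace that reproduces the
smallest eigenvalue to accuracy $\eps$ is of order
$k\gamma^{-P/2}\log^P(\gamma/\eps)$, provided that $\gamma\le c$ and
$\eps\le c\gamma/k^3$. Sampled eigenvectors attain this dimension. For fixed $k$
and $\eps\le\gamma^2$, Algorithm~\ref{alg} attains it together with rigorous
lower bounds.

Several questions remain open. We do not know whether~\eqref{eq:certified} holds
without the samples $\mu'$, or whether rigorous lower bounds can be obtained
with a dimension linear in $k$. Our constants are not optimized and grow quickly
with $P$. Finally, we have counted large eigenproblems only, in exact arithmetic,
and not the cost of searching $D$ for the next sample.

\appendix
\section{Proof of Lemma~\ref{lem:cover}}\label{app}

We follow the usual packing argument for Macbeath regions~\cite{AFM}. The idea
of counting by products of primal and dual volumes is taken from polytope
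approximation and Hilbert geometry; see~\cite{AAFM,VW}.

\emph{Step 1: nearby regions are comparable.} We claim that
\begin{equation}\label{eq:compare}
 \tfrac14M(x)\subset M(x')\subset2M(x)\qquad\text{if }x'\in x+\tfrac14M(x).
\end{equation}
Write $u=x'-x$ and $\psi=\psi_x$. By convexity, $0\le\psi\le t\delta$ on $tM(x)$
for $0\le t\le1$. A vector $h$ lies in $M(x')$ exactly when
$\psi(u+h)+\psi(u-h)-2\psi(u)\le\delta$. This holds for $h\in\frac14M(x)$, since
then $u\pm h\in\frac12M(x)$. Conversely, let $h\in M(x')$. As $\pm h/2$ is the
midpoint of $u\pm h$ and $-u$,
\[
 \psi(h/2)+\psi(-h/2)\le\tfrac12\big(\psi(u+h)+\psi(u-h)\big)+\psi(-u)
 \le\tfrac\delta2+\psi(u)+\psi(-u)\le\delta.
\]

\emph{Step 2: a volume product.} Consider the compact convex set
\[
 S(x)=\{p\in\R^P:G(x+h)\ge G(x)+p^Th-\delta\text{ for all }h\in\R^P\},
\]
which contains $p_x$. We claim that
\begin{equation}\label{eq:product}
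 \vol S(x)\cdot\vol M(x)\ge\delta^P/(P^PP!).
\end{equation}
Let $h$ be a boundary point of $M(x)$, so that $\psi(h)+\psi(-h)=\delta$. For all
real $t$, we have $t\psi(h)\le\psi(th)+\delta$. This follows from convexity for
$t\ge1$, and from $0\le\psi(h)\le\delta$ for $t\le1$. By the Hahn--Banach theorem
with the convex majorant $\psi+\delta$, there is $q_+\in S(x)-p_x$ with
$q_+^Th=\psi(h)$. In the same way, there is $q_-\in S(x)-p_x$ with
$q_-^Th=-\psi(-h)$. Thus $(q_+-q_-)^Th=\delta$. In particular, $S(x)-p_x$ spans
$\R^P$.

Choose $q_1,\dots,q_P\in S(x)-p_x$ that maximize $d=|\det[q_1,\dots,q_P]|>0$.
Then $\vol S(x)\ge d/P!$. By Cramer's rule, each element of $S(x)-p_x$ is a
combination of the $q_j$ with coefficients in $[-1,1]$. Hence
$\delta\le2P\max_j|q_j^Th|$ on the boundary of $M(x)$. It follows that $M(x)$
contains the parallelepiped $\{h:\max_j|q_j^Th|<\delta/(2P)\}$, whose volume is
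$(\delta/P)^P/d$. This proves~\eqref{eq:product}.

\emph{Step 3: the total volume.} Let $Z=\{(x,p):x\in D_1,\ p\in S(x)\}$. This set
is closed. Testing the definition of $S(x)$ with unit vectors $h$ shows that it
lies in a ball of radius $C$. Any two of its points satisfy
$(p-p')^T(x-x')\ge-2\delta$. If $x+p=x'+p'$, then $\|x-x'\|_2^2\le2\delta$. The
map $(x,p)\mapsto(x,x+p)$ preserves volume, so Fubini's theorem gives
$\vol Z\le C\delta^{P/2}$.

\emph{Step 4: packing and covering.} Let $t=1/288$, and let $x_1,\dots,x_n\in D$
be such that the sets $x_i+tM(x_i)\subset D_1$ are disjoint.
By~\eqref{eq:compare} and~\eqref{eq:product}, every $x$ in the $i$th set
satisfies $\vol S(x)\ge c\delta^P/\vol M(x_i)$. Therefore
\[
 C\delta^{P/2}\ge\vol Z\ge\sum_{i=1}^n\int_{x_i+tM(x_i)}\vol S(x)\,dx\ge c\,n\,t^P\delta^P,
\]
and $n\le C\delta^{-P/2}$. Now take $n$ maximal. For any $x\in D$, the set
$x+tM(x)$ meets some $x_i+tM(x_i)$, say in $z$. By~\eqref{eq:compare},
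$M(x)\subset4M(z)\subset8M(x_i)$. Hence
$x\in x_i+9tM(x_i)=x_i+\frac1{32}M(x_i)$. \qed

\end{document}
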